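# A short proof of the convergence of nested iterative methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Lanzkron, Rose and Szyld proved that a two-stage or nested iterative method for a linear system converges for every positive number of inner iterations, provided that the outer splittings are convergent regular composite splittings and the innermost one is weak regular. We derive their theorem, including the weak regularity of the global splitting, from a single telescoping sum. One further induction gives their monotonicity theorem and their rate bound for methods in which the number of inner iterations varies with the block and the outer step. That bound was stated for regular inner splittings and is obtained here for weak regular ones. The proofs use no eigenvectors, no Perron–Frobenius theory and no reduction to irreducible blocks.

*Subject classifications:* AMS(MOS): 65F10; CR: G1.3.

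## 1 Introduction

Let $A$ be a real nonsingular matrix, and suppose that the system

$$Ax=b \tag{1}$$

is to be solved by iteration. A decomposition $A=M-N_1-N_2$ suggests the *outer* step

$$Mx_k=b+N_1x_{k-1}+N_2x_k. \tag{2}$$

Block Gauss–Seidel is the standard instance, with $M$ block diagonal and $N_2$ strictly block lower triangular. In a *two-stage* method the system with matrix $M$ is solved only approximately, by a few *inner* iterations started at $x_{k-1}$. If the inner method is again of this kind, the method is *nested*. In the cases studied here, the inner iterations together amount to one step with a splitting $M=B-C$, so that (2) becomes

$$(B-N_2)\,x_k=b+(C+N_1)\,x_{k-1}. \tag{3}$$

The global iteration matrix is $T=(B-N_2)^{-1}(C+N_1)$.

Nichols [8] treated $N_2=0$ with convergent inner and outer iterations and sufficiently many inner steps. The main theorem of Lanzkron, Rose and Szyld [6, Theorem 4.2] removes the restriction on the number of steps. It says that if $A=M-N_1-N_2$ is a convergent regular composite splitting and $M=B-C$ is a convergent weak regular splitting, then (3) comes from a convergent weak regular splitting of $A$. The definitions are recalled in Sect. 2. Two companion results concern speed. Further inner iterations do not increase $\rho(T)$. Also, for regular inner splittings, a method whose number of inner iterations varies is at least as fast as the method with one inner iteration.

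These three results have separate proofs in [6]. The first factors $(I-T)^{-1}$ through the inverses associated with three other iterations. The second computes with Frobenius eigenvectors. The third passes to the reduced normal form, follows zero patterns, and rescales the irreducible blocks in turn.

For $N_2=0$, Frommer and Szyld [4] gave a short convergence proof, based on a positive vector and the associated weighted maximum norm, which allows varying numbers of inner iterations. Its contraction constant depends on the vector, and the sharp comparison of rates needs a further argument. Bai and Wang [2] studied, also for $N_2=0$, how monotone sequences of iterates depend on the numbers of inner iterations. For singular systems see Bru, Elsner and Neumann [3], and for general cones see Shekhar, Mishra and Mishra [11].

Our proof of the main theorem consists of Lemma 2.1 and the few lines following Theorem 4.1. The lemma is applied twice, first to invert $B-N_2$ and then to show that $T$ is convergent. The companion results follow, in Sects. 5 and 6, from the induction in Sect. 3. The idea there is to compare products of iteration matrices after multiplying them on the right by $A^{-1}$. They are then ordered entry by entry, and reducibility plays no role.

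The ingredients have a history. Lemma 2.1 is a slight variant of the bounded partial sum argument of Ortega and Rheinboldt [9] for weak regular splittings. The induction in Sect. 3 is of the kind used to compare monotone iterates in [2] and by Alefeld and Volkmann [1]. Such a comparison is in general a different matter from a comparison of spectral radii; see Marek and Szyld [7]. Here it yields one because it is applied to all the columns of $A^{-1}$, which form a basis. For a single pair of splittings the resulting spectral inequality is known; see Woźnicki [12]. Seidman, Schneider and Arav [10] have also proved a comparison theorem without Perron–Frobenius theory. What we contribute is the reduction of the convergence and rate theorems of [6], with arbitrary $N_2\ge0$, to these two elementary steps.

## 2 Preliminaries

Inequalities and absolute values are taken entry by entry. A matrix $H$ is *convergent* if its spectral radius satisfies $\rho(H)<1$. We use two standard facts [5, Chap. 5]. First, $H$ is convergent if and only if $H^j\to0$, and then $(I-H)^{-1}=\sum_{j\ge0}H^j$. Second, $\rho(H)=\lim_m\|H^m\|^{1/m}$ for any norm on the vector space of matrices (Gelfand's formula).

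A *splitting* is a representation $A=K-L$ with $K$ nonsingular. It is *convergent* if its iteration matrix $K^{-1}L$ is convergent, and *regular* if $K^{-1}\ge0$ and $L\ge0$. As in [6], it is *weak regular* if $K^{-1}$, $K^{-1}L$ and $LK^{-1}$ are all nonnegative. In terms of $P=K^{-1}$, the iteration matrix is $I-PA$, and weak regularity reads

$$P\ge0,\qquad I-PA\ge0,\qquad I-AP\ge0. \tag{4}$$

The decomposition $A=M-N_1-N_2$ is a *convergent regular composite splitting* if $M_1=M-N_2$ and $A=M_1-N_1$ are convergent regular splittings. In that case $A^{-1}=\sum_{j\ge0}(M_1^{-1}N_1)^jM_1^{-1}$, and so

$$A^{-1}\ge0,\qquad N_1\ge0,\qquad N_2\ge0. \tag{5}$$

We shall need nothing about the outer splitting beyond (5).

**Lemma 2.1.** *Let $A^{-1}\ge0$, and let $P\ge0$ be nonsingular. If $0\le H\le I-PA$, then $H$ is convergent.*

*Proof.* Multiplying $H\le I-PA$ on the right by $A^{-1}$ gives $P\le A^{-1}-HA^{-1}$. Multiply this on the left by $H^j$ and add:

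$$\sum_{j=0}^{m-1}H^jP\le A^{-1}-H^mA^{-1}\le A^{-1}.$$

The terms on the left are nonnegative and their sums are bounded, so $H^jP\to0$. Since $P$ is nonsingular, $H^j\to0$. $\square$

## 3 Comparison of products

The next theorem is used only in Sects. 5 and 6.

**Theorem 3.1.** *Let $A^{-1}\ge0$. For $k=1,\dots,r$, let $T_k=I-P_kA$ and $\hat T_k=I-\hat P_kA$, where $P_k$ and $\hat P_k$ satisfy (4) and $\hat P_k\ge P_k$. Put $\Upsilon_k=T_k\cdots T_1$ and $\hat\Upsilon_k=\hat T_k\cdots\hat T_1$. Then*

$$0\le\hat\Upsilon_rA^{-1}\le\Upsilon_rA^{-1} \tag{6}$$

*and $\rho(\hat\Upsilon_r)\le\rho(\Upsilon_r)$.*

*Proof.* Let $E_k=\Upsilon_kA^{-1}$ and $\hat E_k=\hat\Upsilon_kA^{-1}$, with $E_0=\hat E_0=A^{-1}$. By (4), $\hat E_k\ge0$. Also $AE_k\ge0$, because $AE_0=I$ and $AE_k=(I-AP_k)AE_{k-1}$. If $\hat E_{k-1}\le E_{k-1}$, then

$$\hat E_k\le\hat T_kE_{k-1}=E_{k-1}-\hat P_k(AE_{k-1})\le E_{k-1}-P_k(AE_{k-1})=E_k.$$

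This proves (6). Applied to the two sequences repeated $m$ times, (6) gives $\|\hat\Upsilon_r^m\|\le\|\Upsilon_r^m\|$ in the norm $\|X\|=\max_{i,j}|(XA^{-1})_{ij}|$. Take $m$th roots and let $m\to\infty$. $\square$

## 4 Convergence of two-stage and nested methods

We now prove the main theorem.

**Theorem 4.1.** *Let $A=M-N_1-N_2$ satisfy (5), and let $M=B-C$ be a weak regular splitting. Then*

$$A=(B-N_2)-(C+N_1)$$

*is a convergent weak regular splitting, and*

$$(B-N_2)^{-1}=\sum_{j\ge0}(B^{-1}N_2)^jB^{-1}. \tag{7}$$

*Proof.* We have

$$0\le B^{-1}N_2\le B^{-1}(C+N_1+N_2)=I-B^{-1}A,$$

so $B^{-1}N_2$ is convergent by Lemma 2.1. Hence $P=(B-N_2)^{-1}$ exists, is given by (7), and is nonnegative. Since $PB=I+PN_2$ and $BP=I+N_2P$ are nonnegative, so are

$$P(C+N_1)=(PB)(B^{-1}C)+PN_1,\qquad (C+N_1)P=(CB^{-1})(BP)+N_1P.$$

Thus the splitting is weak regular. Lemma 2.1 with $H=I-PA$ shows that it is convergent. $\square$

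In [6, Theorem 4.2] the global splitting is written in terms of $R=B^{-1}C$, with $\rho(R)<1$, as $M_T=M(I-R)^{-1}-N_2$ and $N_T=M(I-R)^{-1}R+N_1$. Since $M=B(I-R)$, these matrices are $B-N_2$ and $C+N_1$. Theorem 4.1 therefore contains that theorem in full.

To apply it, we identify the matrix $B$ produced by actual inner iterations. Let $M=F-G$, where $F$ and $G$ are block diagonal with square blocks $F_i$ and $G_i$, $i=1,\dots,q$. Taking $q=1$ imposes no structure. Let $p=(p_1,\dots,p_q)$ be a vector of positive integers.

**Algorithm 4.2 (One outer step).** With $g=b+N_1x_{k-1}+N_2x_k$, do the following for $i=1,\dots,q$:

1. Set $y_0=x_{k-1}^{(i)}$.
2. Solve $F_iy_j=G_iy_{j-1}+g^{(i)}$ for $j=1,\dots,p_i$.
3. Set $x_k^{(i)}=y_{p_i}$.

The step is explicit when $N_2$ is strictly block lower triangular. Otherwise it is read as an equation for $x_k$. Put $H_i=F_i^{-1}G_i$ and

$$Q(p)=\operatorname{diag}\Big(\sum_{j=0}^{p_i-1}H_i^jF_i^{-1}\Big)_{i=1}^{q}. \tag{8}$$

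**Corollary 4.3.** *Assume (5), and let $M=F-G$ be weak regular. Then Algorithm 4.2 is the step (3) for a weak regular splitting $M=B-C$ with $B^{-1}=Q(p)$. In particular, it is the step of a convergent weak regular splitting of $A$.*

*Proof.* Clearly $Q=Q(p)\ge0$. Summing the geometric series, and using $H_i^jF_i^{-1}=F_i^{-1}(G_iF_i^{-1})^j$, we get

$$I-QM=\operatorname{diag}(H_i^{p_i})\ge0,\qquad I-MQ=\operatorname{diag}\big((G_iF_i^{-1})^{p_i}\big)\ge0.$$

Since $0\le F^{-1}G\le I-F^{-1}A$, Lemma 2.1 shows that each $H_i$ is convergent. Hence $QM$, and with it $Q$, is nonsingular. By (4), $B=Q^{-1}$ and $C=B-M$ form a weak regular splitting of $M$. The inner loops give $x_k=(I-QM)x_{k-1}+Qg$, which is (3). Now apply Theorem 4.1. $\square$

We write $T(p)$ for the iteration matrix of Algorithm 4.2. The conclusion of Corollary 4.3 has the same form as its hypothesis on $M$, so it can be used repeatedly.

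**Corollary 4.4.** *Let $A_0=A$. For $l=1,\dots,d$, let $A_{l-1}=A_l-N_1^{(l)}-N_2^{(l)}$ with $A_{l-1}^{-1}\ge0$ and $N_1^{(l)},N_2^{(l)}\ge0$. Let the method for $A_d$ be given by a weak regular splitting. For each $l$, let the method for $A_{l-1}$ be the two-stage method whose inner iteration is a fixed positive number of steps of the method for $A_l$. Then the method for $A$ is given by a convergent weak regular splitting.*

*Proof.* Apply Corollary 4.3, with $q=1$ and with $A_{l-1},A_l$ in place of $A,M$, for $l=d,d-1,\dots,1$. $\square$

These corollaries contain Corollaries 4.3 and 4.7 and Theorem 7.1 of [6]. Throughout, at least one inner step is taken at each level.

## 5 Monotonicity

Every term of the series (7) is nondecreasing in $B^{-1}$ and in $N_2$. This is all that Theorem 3.1 requires.

**Theorem 5.1.** *Let $A=M-N_1-N_2=M-\hat N_1-\hat N_2$, where both decompositions satisfy (5). Let $M=B-C=\hat B-\hat C$ be weak regular splittings, and let $T$ and $\hat T$ be the corresponding iteration matrices of (3). If $\hat B^{-1}\ge B^{-1}$ and $\hat N_2\ge N_2$, then $\rho(\hat T)\le\rho(T)<1$.*

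*Proof.* By Theorem 4.1 both global splittings are convergent and weak regular, and (7) gives $(\hat B-\hat N_2)^{-1}\ge(B-N_2)^{-1}$. Apply Theorem 3.1 with $r=1$. $\square$

The case $\hat N_2=N_2$ is [6, Theorem 5.1], without its additional hypothesis on the spectral radii of the inner iterations. The case $\hat B=B$ is the nested Stein–Rosenberg theorem [6, Theorem 5.3], for inner methods given by weak regular splittings as in Sect. 4.

**Corollary 5.2.** *Under the hypotheses of Corollary 4.3, $\hat p\ge p$ implies $\rho(T(\hat p))\le\rho(T(p))$.*

*Proof.* By (8), $Q(\hat p)\ge Q(p)$. $\square$

By Corollary 4.4 the inner method here may itself be nested. We have thus recovered Corollary 5.2 and Theorem 7.2 of [6].

## 6 Dynamic nested block iteration

We now let the $k$th outer step use its own vector $p^{(k)}$ of positive integers. With $x_*=A^{-1}b$, the error after $r$ steps is

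$$x_*-x_r=\Upsilon_r(x_*-x_0),\qquad \Upsilon_r=T(p^{(r)})\cdots T(p^{(1)}).$$

Let $T_*=T(1,\dots,1)$ be the iteration matrix for one inner iteration in every block.

**Theorem 6.1.** *Assume (5), and let the block diagonal splitting $M=F-G$ be weak regular. For every sequence $p^{(1)},p^{(2)},\dots$ and every $r\ge1$,*

$$\rho(\Upsilon_r)\le\rho(T_*)^r<1,\qquad |x_*-x_r|\le T_*^rA^{-1}|b-Ax_0|. \tag{9}$$

*In particular, $x_r\to x_*$ for every $x_0$.*

*Proof.* By Corollary 4.3 all the steps come from weak regular splittings of $A$, and $\rho(T_*)<1$. Since $Q(p^{(k)})\ge F^{-1}$, the series (7) gives

$$\big(Q(p^{(k)})^{-1}-N_2\big)^{-1}\ge(F-N_2)^{-1}.$$

Theorem 3.1 now yields $\rho(\Upsilon_r)\le\rho(T_*^r)$ and $0\le\Upsilon_rA^{-1}\le T_*^rA^{-1}$. The error bound follows from $x_*-x_r=\Upsilon_rA^{-1}(b-Ax_0)$. $\square$

This contains Theorems 6.4 and 7.3 of [6], where $M=F-G$ is assumed regular. The latter theorem is printed with $\rho(\Upsilon_r)<\rho(T_*)^r$. That sign must be read as $\le$, since equality holds when every inner loop has one step.

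The factor $A^{-1}$ in the comparison cannot be dropped, as the matrices of [6, Example 4.5] show.

*Example 6.2.* Let $q=1$, $N_1=N_2=0$, $F=2I$ and $A=M=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$. Neither of

$$T(1)=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad T(2)=\frac14\begin{bmatrix}1&0\\0&1\end{bmatrix}$$

dominates the other, whereas

$$T(2)A^{-1}=\frac1{12}\begin{bmatrix}2&1\\1&2\end{bmatrix}\le\frac1{12}\begin{bmatrix}2&4\\4&2\end{bmatrix}=T(1)A^{-1}.$$

Finally, the convergence theorem of [4] does not assume $GF^{-1}\ge0$. A change of scale removes this assumption from our results on convergence and rates as well.

**Corollary 6.3.** *Assume (5), and let the block diagonal splitting $M=F-G$ satisfy only $F^{-1}\ge0$ and $F^{-1}G\ge0$. Then the conclusion of Corollary 5.2, the first bound in (9), and the convergence $x_r\to x_*$ remain valid.*

*Proof.* Multiply $A$, $M$, $N_1$, $N_2$, $F$, $G$ and $b$ on the left by $F^{-1}$. Algorithm 4.2 is unchanged, $N_1$ and $N_2$ stay nonnegative, and the inner splitting becomes the regular splitting $I-F^{-1}G$. The matrix $I-F^{-1}A=F^{-1}(G+N_1+N_2)$ is nonnegative, hence convergent by Lemma 2.1. Therefore $(F^{-1}A)^{-1}=\sum_{j\ge0}(I-F^{-1}A)^j\ge0$. The scaled system thus satisfies the hypotheses of Corollary 5.2 and Theorem 6.1. $\square$
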